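\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dom}{\operatorname{dom}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{\LARGE \bf Square-Root Acceleration of Log-Concave Distribution Flows in Strongly Self-Concordant Bregman Geometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated flows on vector spaces work in general Bregman geometries and need only a convex objective. Over probability distributions, the general guarantees known to us need either a quadratic generator or a curvature bound that convexity does not provide. We remove the curvature bound. Consider a smooth log-concave target and a smooth generator whose Hessian metric is complete and strongly self-concordant with constant $M$. Let $\lambda>0$ be the spectral gap of the mirror Langevin diffusion. With thermal noise and suitable friction, the Euler--Lagrange--Rayleigh flow of this metric converges in $L^2$ at rate $\lambda/(9\sqrt\lambda+9M)$, in every dimension. Up to a universal constant, no process with the same speed does better on this class. For targets with relative strong convexity at least $M^2$ and relative condition number $\kappa$, a jump version of the flow needs $\cO((n+\sqrt{n\kappa})\log(1/\varepsilon))$ gradient evaluations in expectation, given a warm start and exact geodesics of the generator. Under relative strong convexity, a version with $J$ particles solves relative entropy minimization with $m$ mean constraints, with exact feasibility and limiting objective error $\cO(m/J)$.
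\end{abstract}

\section{INTRODUCTION}

The Bregman Lagrangian of \cite{wwj} shows that acceleration does not depend on Euclidean structure: a convex objective is enough, whichever generator defines the geometry. Chang and Mesbahi \cite{cm} extend this principle to affine constraints through the \emph{Euler--Lagrange--Rayleigh} (ELR) equation. Following \cite{tm}, they also carry it to probability distributions. Their distributional theorem, however, is restricted to the quadratic generator and assumes a condition on transport maps. Other accelerated flows and algorithms over distributions \cite{cltw,clw,monmarche,ushiyama,nylof} also use the Euclidean structure. Yet non-quadratic generators are the standard way to keep a distribution inside a simplex, a polytope or a cone.

For the \emph{Kullback--Leibler} (KL) objective, the first-order flow of a generator $\phi$ is the mirror Langevin diffusion. It converges in $L^2$ at the rate $\lambda$ of a Poincar\'e inequality \cite{chewi}. Its second-order counterparts are the Riemannian Langevin and Hamiltonian flows of the metric $\nabla^2\phi$ \cite{gc}. Eberle and L\"orler proved that such flows have rate at most of order $\sqrt\lambda$ \cite{el1}, and attain this order under a suitable lower bound on the Bakry--\'Emery curvature \cite{el2}. Log-concavity gives no such bound. One quadratic penalty term can make the curvature unbounded below (\S\ref{sec:ex}). The recent work \cite{umla} notes that the curvature hypothesis is hard to verify, and proves acceleration of a discretization for several families of targets.

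This paper shows that ordinary convexity suffices, given a condition on the generator alone that logarithmic barriers satisfy. The key is to measure second derivatives in the mirror coordinates $\nabla\phi(x)$, where integration by parts produces the ordinary Hessian of the potential and no curvature term. The contributions are: (i) a dimension-free rate of order $\min\{\sqrt\lambda,\lambda/M\}$ for smooth log-concave targets and complete, $M$-strongly self-concordant generators; (ii) a matching worst-case lower bound for all processes with the same speed; (iii) an exact sampler that uses $\tilde\cO(n+\sqrt{n\kappa})$ gradients from a warm start when the relative strong convexity is at least $M^2$; and (iv) a particle flow in these geometries for the mean-constrained KL problem of \cite{cm}, under relative strong convexity and with no transport-map condition.

For comparison with (iii), the Dikin walk needs $\tilde\cO(n\kappa)$ steps \cite{kv}. To our knowledge, the earlier bounds for barrier and mirror samplers on this class grow at least linearly in $\kappa$; see also \cite{sww,ccrz}. Our count treats operations that involve only $\phi$, including its geodesics, as exact and free. Our flows represent the entropy by noise, and we make no claim about the deterministic flow of \cite{cm}. Table~\ref{tab} lists the closest rates.

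\begin{table}[h]
\caption{Representative flows over distributions}
\label{tab}
\centering\footnotesize
\begin{tabular}{cccc}
 & Geometry & Hypothesis & Decay exponent\\
\hline\hline
This work & Hessian, SSC & LC & $\lambda t/(\sqrt\lambda+M)$\\
\cite{cm} & Euclidean & DC, TM & $b_t$\\
\cite{clw} & Euclidean & LC & $\sqrt\lambda\,t$\\
\cite{el2} & Riemannian & curvature $\gtrsim-\lambda$ & $\sqrt\lambda\,t$\\
\cite{chewi} & Hessian & Poincar\'e & $\lambda t$\\
\hline\hline
\multicolumn{4}{p{225pt}}{SSC: strongly self-concordant. LC: log-concave. DC: displacement convex. TM: transport-map condition. $b_t$: time scaling of \cite{cm}. Constants are omitted.}
\end{tabular}
\end{table}

\section{PROBLEM FORMULATION}

Let $\X\subseteq\bbR^n$ be open and convex, and let $V,\phi\in C^\infty(\X)$. Suppose that $\rho_\infty=e^{-V}$ is a probability density and that $G=\nabla^2\phi\succ0$. We consider
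\begin{equation}\label{prob}
\min_\rho\ F(\rho)=D_{KL}(\rho\,|\,\rho_\infty),
\end{equation}
and add affine constraints in \S\ref{sec:con}. Write $\chi^2(\rho)=\int(\rho/\rho_\infty-1)^2d\rho_\infty$. By Jensen's inequality, $F(\rho)\le\log(1+\chi^2(\rho))$.

The local norms of a vector $v$, a covector $y$ and a symmetric matrix $S$ are
\begin{gather*}
|v|_x^2=v^\top Gv,\qquad |y|_*^2=y^\top G^{-1}y,\\
|S|_F^2=\tr(G^{-1}SG^{-1}S).
\end{gather*}
Let $G'[b]=\sum_kb_k\partial_kG$. The mirror Langevin diffusion $d\nabla\phi(X)=-\nabla V dt+\sqrt2\,G^{1/2}dB$ has generator
\[
Lw=e^V\dv(e^{-V}G^{-1}\nabla w).
\]

\begin{assumption}\label{ass}
There are $M,K\ge0$ and $\lambda>0$ for which the following hold.

(A1) $V$ is convex.

(A2) The Riemannian metric $G$ is complete, and for all $x$ and $b$,
\[
\tfrac12|G'[b]|_F\le M|b|_x+K(b^\top\nabla^2V\,b)^{1/2}.
\]

(A3) $\lambda\Var_{\rho_\infty}(g)\le\int|\nabla g|_*^2\,d\rho_\infty$ for all $g\in C_c^\infty(\X)$.
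\end{assumption}

With $K=0$, the inequality in (A2) is the \emph{strong self-concordance} of \cite{llv} and does not involve the target. The term in $K$ is used only for the entropy generator in \S\ref{sec:ex}. If $\nabla^2V\succeq\alpha G$ with $\alpha>0$, then (A3) holds with $\lambda=\alpha$. This follows from the Brascamp--Lieb inequality $\Var_{\rho_\infty}(g)\le\int\nabla g^\top(\nabla^2V)^{-1}\nabla g\,d\rho_\infty$ \cite{bl}. Throughout, we set
\begin{equation}\label{theta}
\theta=1+K+M/\sqrt\lambda .
\end{equation}
This number does not change when $\phi$ is multiplied by a positive constant.

\begin{lemma}\label{closure}
Condition (A2) is preserved, with the same $M$ and $K$, by separable sums on product domains and by restriction to affine subspaces.
\end{lemma}
\begin{proof}
For products, all three matrices are block diagonal, and Minkowski's inequality applies. Restricting a bilinear form to a subspace does not increase its Frobenius norm. Products and closed submanifolds of complete manifolds are complete.
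\end{proof}

\section{ACCELERATED DISTRIBUTION FLOWS}

As the lookahead $e^{-a}$ tends to zero, the scaled Bregman kinetic term $e^{2a}D_\phi(x+e^{-a}\dot x,x)$ tends to $\frac12|\dot x|_x^2$. We use this kinetic term together with the Hessian friction of \cite{cm}.

\begin{definition}[Thermal ELR flow]\label{def:flow}
Let $U=V+\frac12\log\det G$. Take the Lagrangian $\frac12|\dot x|_x^2-U(x)$ and the Rayleigh function $\frac\zeta2|\dot x|_x^2$, where $\zeta>0$. With momentum $Y=G\dot X$ and noise matched to the friction, the ELR equation is
\begin{equation}\label{flow}
\begin{aligned}
dX&=v\,dt,\qquad v=G^{-1}Y,\\
dY&=\bigl(-\nabla U+\tfrac12G'[v]v-\zeta Y\bigr)dt+\sqrt{2\zeta}\,G^{1/2}dB.
\end{aligned}
\end{equation}
In the \emph{refreshed} version, the two terms containing $\zeta$ are removed, and $Y$ is redrawn from $\mathcal N(0,G(X))$ at Poisson rate $\zeta$.
\end{definition}

These are the Riemannian Langevin and randomized Hamiltonian flows studied in \cite{el2}. The Hamiltonian is $H=U+\frac12|y|_*^2$. Under the probability measure $\mu\propto e^{-H}dx\,dy$, we have $x\sim\rho_\infty$ and $y\,|\,x\sim\mathcal N(0,G)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. All flows start with $X_0\sim\rho_0$ and $Y_0\,|\,X_0\sim\mathcal N(0,G)$, and $\rho_t$ is the law of $X_t$.

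\subsection{A second-order estimate from convexity}

For smooth $w$, put
\begin{equation}\label{bSQ}
b=G^{-1}\nabla w,\quad S=\nabla^2w-G'[b],\quad Q=S+\tfrac12G'[b].
\end{equation}
The form $S$ is the Hessian of $w$ in mirror coordinates, pulled back to $\X$. The form $Q$ is the Riemannian Hessian. The usual Bochner formula estimates $Q$ directly and introduces curvature. We estimate $S$ first.

\begin{lemma}\label{bochner}
Under Assumption~\ref{ass}, every $w\in C_c^\infty(\X)$ satisfies
\begin{gather}
\|Lw\|^2=\int\bigl(|S|_F^2+b^\top\nabla^2V\,b\bigr)d\rho_\infty,\label{flat}\\
\bigl\||b|_x\bigr\|\le\lambda^{-1/2}\|Lw\|,\qquad
\bigl\||Q|_F\bigr\|\le\theta\|Lw\|.\label{H2}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:bochner}.
\end{proof}

\subsection{Friction and convergence}

\begin{theorem}[Accelerated rate]\label{main}
Let Assumption~\ref{ass} hold and let $\chi^2(\rho_0)<\infty$. Both flows of Definition~\ref{def:flow} exist for all time almost surely, and
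\begin{equation}\label{rate}
\chi^2(\rho_t)\le4e^{-2\nu t}\chi^2(\rho_0),\qquad
\frac1\nu=\frac{10\theta^2}{\zeta}+\frac{2\zeta}{\lambda}.
\end{equation}
In particular, $\zeta=2\theta\sqrt\lambda$ gives $\nu=\sqrt\lambda/(9\theta)$.
\end{theorem}
\begin{proof}
Let $1+f$ be the density of $(X_t,Y_t)$ with respect to $\mu$, and let $-Lw=\rho_t/\rho_\infty-1$. The Lyapunov function is
\[
\cE=\underbrace{\tfrac12\|f\|^2}_{\text{Energy}}
+\underbrace{\epsilon\,\langle f,\,y^\top G^{-1}\nabla w\rangle}_{\text{Momentum--displacement term}}.
\]
The field $G^{-1}\nabla w$ takes the place of the transport displacement in \cite{tm,cm}. Appendices~\ref{pf:lyap} and~\ref{pf:main} give the details.
\end{proof}

To interpret the rate, suppose $\alpha G\preceq\nabla^2V\preceq\beta G$, $K=0$ and $\alpha\ge M^2$. Put $\kappa=\beta/\alpha$ and rescale $\phi$ so that $\beta=1$. The first-order guarantee is then the rate $1/\kappa$, while Theorem~\ref{main} gives at least $1/(18\sqrt\kappa)$.

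\subsection{Optimality}

Any flow can be made faster by a change of time, so a lower bound must fix the speed. We use the normalization of \cite{el1}, without the Markov property.

\begin{definition}
A process $(X_t)$ with locally absolutely continuous paths is \emph{admissible} if $X_t\sim\rho_\infty$ for all $t$ and $\bbE[\dot X_t\dot X_t^\top|X_t]\preceq G(X_t)^{-1}$ for almost all $t$. Its \emph{decorrelation time} $\tau$ is the infimum of the times $t$ such that $\operatorname{Cov}(g(X_0),g(X_t))\le\frac12\Var_{\rho_\infty}(g)$ for all $g\in L^2(\rho_\infty)$.
\end{definition}

\begin{theorem}[Optimal order]\label{lower}
Fix $n\ge1$ and $M,\lambda>0$, and put $\tau_*=\lambda^{-1/2}+M/\lambda$.
\begin{itemize}
\item For every $(V,\phi)$ satisfying Assumption~\ref{ass} with $K=0$, the stationary flow \eqref{flow} with $\zeta=2\theta\sqrt\lambda$ is admissible and has $\tau\le13\tau_*$.
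\item There is such a pair, with $\nabla^2V=\lambda G$, for which every admissible process has $\tau\ge\tau_*/5$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:lower}.
\end{proof}

Thus full square-root acceleration is available on the whole class exactly when $M^2=\cO(\lambda)$. The proof also gives an isoperimetric inequality of Buser--Ledoux type \cite{ledoux} with no curvature hypothesis: under Assumption~\ref{ass}, every smooth $g:\X\to[0,1]$ satisfies
\[
\Var_{\rho_\infty}(g)\le13\,\theta\lambda^{-1/2}\int|\nabla g|_*\,d\rho_\infty .
\]

\section{AN EXACT SAMPLER AND ITS COMPLEXITY}

The flow \eqref{flow} evaluates $\nabla V$ continuously. We now replace the force by finitely many impulses, without introducing bias. Suppose $\nabla^2V\preceq\beta G$ with $\beta>0$. For $\eta\in\bbR$, define
\begin{gather*}
R_0=\sqrt n\,(M+\sqrt\beta),\qquad R=R_0+|\nabla U|_*,\\
\varrho=(|\nabla U|_*^2+R^2)^{1/2},\qquad
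\omega=(v^\top\nabla U+R\eta)/\varrho .
\end{gather*}

\begin{definition}[Jump flow]\label{def:jump}
Between events, $(X,Y)$ follows the geodesic flow of $G$. With $\gamma$ the standard normal law, impulses
\begin{equation}\label{kick}
y\ \mapsto\ y'=y-2\omega\,\nabla U/\varrho
\end{equation}
occur with intensity $\varrho\,\omega_+\,\gamma(d\eta)\,dt$. In addition, $Y$ is redrawn from $\mathcal N(0,G)$ at rate $\zeta=2\theta\sqrt\lambda$.
\end{definition}

The impulse \eqref{kick} is the Gaussian velocity jump of Monmarch\'e, Rousset and Zitt \cite{mrz}, placed in the metric $G$. Setting $R=0$ would give the bouncy particle sampler, whose Euclidean $L^2$ rate is studied in \cite{luwang}. Our choice of $R$ lets the dissipation caused by the impulses control their fluctuations.

\begin{theorem}[Gradient complexity]\label{alg}
Let Assumption~\ref{ass} hold with $K=0$, and let $\nabla^2V\preceq\beta G$. Suppose $1+\chi^2(\rho_0)\le W^2$ with $W\ge3$, and let $0<\varepsilon\le1$. Assume exact arithmetic and exact operations with $\phi$, including its geodesic flow. Then the jump flow can be simulated exactly up to a fixed time $t$ with $\chi^2(\rho_t)\le\varepsilon^2$, using in expectation
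\[
\cO\Bigl(\bigl(n\theta^2+\theta\sqrt{n\beta/\lambda}\,\bigr)(\log W)^{3/2}\log\tfrac W\varepsilon\Bigr)
\]
evaluations of $\nabla V$. The implied constant is universal. If also $\nabla^2V\succeq\alpha G$ with $\alpha>0$ and $\alpha\ge M^2$, then taking $\lambda=\alpha$ makes the first factor $\cO(n+\sqrt{n\kappa})$, where $\kappa=\beta/\alpha$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:alg}.
\end{proof}

\section{CONSTRAINED DISTRIBUTION FLOWS}\label{sec:con}

Let $A\in\bbR^{m\times n}$ have full row rank, and consider
\begin{equation}\label{cprob}
\min_\rho\ F(\rho)\quad\text{s.t.}\quad A\,\bbE_\rho[X]=C.
\end{equation}
As in \cite{cm}, assume that an optimal multiplier $\Lambda^*$ exists, so that the solution is $\rho^*\propto e^{-V-\langle\Lambda^*,Ax\rangle}$. The multi-block problem of \cite{cm} with KL objectives is the case of a separable $V$.

For an even number $J$ of particles, let
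\[
\X_J=\Bigl\{(x^1,\dots,x^J)\in\X^J:\ \tfrac1J\textstyle\sum_jAx^j=C\Bigr\}.
\]
We run \eqref{flow} on $\X_J$ with generator $\sum_j\phi(x^j)$ and potential $\sum_jV(x^j)$, suitably normalized. This does not require knowing $\Lambda^*$.

\begin{theorem}[Constrained rate]\label{con}
Let (A2) hold and let $\nabla^2V\succeq\alpha G$ with $\alpha>0$. Take $\lambda=\alpha$ in \eqref{theta} and $\zeta=2\theta\sqrt\alpha$. Suppose that the initial law on $\X_J$ is exchangeable and has finite $\chi^2$ divergence $\chi_0^2$ from equilibrium. Then the law $\rho_t^1$ of one particle is feasible for \eqref{cprob} at all times, and
\[
F(\rho_t^1)-F(\rho^*)\le\frac{4m}J+\frac2J\log\bigl(1+4\chi_0^2e^{-2\sqrt\alpha\,t/(9\theta)}\bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:con}.
\end{proof}

The exponent does not depend on $J$ or $A$, although $\chi_0$ may.

\section{EXAMPLES}\label{sec:ex}

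\subsection{Quadratic generator and barriers}

For $\phi=\frac12|x|^2$ on $\bbR^n$ we have $\theta=1$, and Theorem~\ref{main} recovers the order $\sqrt\lambda$ of \cite{clw}.

The generator $-\log x$ satisfies (A2) with $M=1$ and $K=0$. By Lemma~\ref{closure}, so does the logarithmic barrier of every polyhedron that contains no line, whatever the number of facets. Theorem~\ref{main} therefore gives $\nu\ge\sqrt\alpha/18$ whenever $V-\alpha\phi$ is convex and $\alpha\ge1$.

Curvature bounds fail even in simple cases. On the orthant of $\bbR^3$, take $\sigma>0$ and, up to a constant,
\[
V=\textstyle\sum_i(x_i-\alpha\log x_i)+\frac\sigma2(x_1+x_2-x_3)^2.
\]
In the coordinates $q_i=\log x_i$ the barrier metric is Euclidean, and the Bakry--\'Emery tensor is $\nabla_q^2U$. At $x=(1,1,s)$, its value in the direction $(1,-1,0)/\sqrt2$ is $1+\sigma(2-s)$. This is unbounded below, whereas our rate is independent of $\sigma$.

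\subsection{Poisson regression}

On the orthant, let
\[
V=\textstyle\sum_j(a_j^\top x-c_j\log a_j^\top x)+\sum_i(x_i-\alpha\log x_i),
\]
up to a constant, with nonzero $a_j\ge0$, counts $c_j\ge0$ and $\alpha\ge1$. Since $|a_j^\top b|/a_j^\top x\le|b|_x$, we may take $\beta=\alpha+\sum_jc_j$. The geodesics are $x_ie^{tv_i/x_i}$. From a warm start, Theorem~\ref{alg} gives $\tilde\cO\bigl(n+(n\sum_jc_j/\alpha)^{1/2}\bigr)$ gradient evaluations.

\subsection{Entropy on the simplex}

For $\delta>0$, let $\phi=\sum_i(x_i-\delta)\log x_i$. This is the negative entropy with a small barrier that makes the metric complete. Here $\frac12|G'[b]|_F\le(\sum_ib_i^2/x_i^2)^{1/2}$. Suppose that $V+c\sum_i\log x_i$ is convex for some $c>0$, as for a log-concave likelihood with a Dirichlet prior whose parameters are at least $1+c$. Then (A2) holds with $M=0$ and $K=c^{-1/2}$. Hence $\nu=\sqrt\lambda/(9+9c^{-1/2})$ for every $\delta>0$.

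\section{CONCLUSIONS}

In complete, strongly self-concordant Bregman geometries, log-concavity yields the rate $\min\{\sqrt\lambda,\lambda/M\}$ up to constants, and this order is optimal on the class. The acceleration persists under affine constraints and in the count of gradient evaluations. Our estimates start from finite $\chi^2$ divergence. Bounds in terms of the initial KL divergence, the effect of inexact geodesics, and the deterministic flow with a non-quadratic generator are not settled here.

\section*{APPENDIX}

\subsection{Proof of Lemma~\ref{bochner}}\label{pf:bochner}

For a vector field $u$, write $\dv_Vu=\dv u-\nabla V^\top u$, and let $\partial u$ be its Jacobian matrix. The product rule gives the classical identity
\[
b^\top\nabla\dv_Vb=\dv_V\bigl((\partial b)b\bigr)-\tr\bigl((\partial b)^2\bigr)-b^\top\nabla^2V\,b.
\]
Since $Lw=\dv_Vb$, integration by parts gives
\[
\|Lw\|^2=\int\bigl[\tr\bigl((\partial b)^2\bigr)+b^\top\nabla^2V\,b\bigr]d\rho_\infty.
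\]
For a general field the trace has no sign. Here we differentiate $Gb=\nabla w$ and use the symmetry of $\nabla^3\phi$ to obtain
\begin{equation}\label{jac}
G\,\partial b=\nabla^2w-G'[b]=S.
\end{equation}
As $S$ is symmetric, $\tr((\partial b)^2)=|S|_F^2$, which proves \eqref{flat}.

Next, $Lw$ has mean zero, so (A3) gives
\[
\bigl\||b|_x\bigr\|^2=\langle w,-Lw\rangle\le\lambda^{-1/2}\bigl\||b|_x\bigr\|\,\|Lw\|.
\]
Finally, (A2) gives $|Q|_F\le|S|_F+M|b|_x+K(b^\top\nabla^2Vb)^{1/2}$. By (A1), each of the two integrals in \eqref{flat} is at most $\|Lw\|^2$. This proves \eqref{H2}.

\subsection{A Lyapunov lemma}\label{pf:lyap}

Let $\Pi f=\bbE_\mu[f\,|\,x]$ and $Dw=y^\top G^{-1}\nabla w$. For $w,w'\in C_c^\infty(\X)$ we have $\Pi Dw=0$ and $\langle Dw,Dw'\rangle=\langle-Lw,w'\rangle$. The next lemma is a form of the modified $L^2$ method of \cite{dms}; see \cite{fll} for a sharp Euclidean version.

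\begin{lemma}\label{lyap}
Let Assumption~\ref{ass} hold. Let $P_t$ be a strongly continuous Markov semigroup on $L^2(\mu)$ that preserves $\mu$. Let $\cG$ be its generator and $\cD(f)=-\langle f,\cG f\rangle$. Suppose $\zeta>0$ and $\Gamma\ge\zeta/\lambda$, and that for all $f\in\dom\cG$ and $w\in C_c^\infty(\X)$:

(a) $\cD(f)\ge\zeta\|f-\Pi f\|^2$;

(b) $w,Dw\in\dom\cG$ and $\cG w=Dw$;

(c) $\langle f,\cG Dw-Lw\rangle^2\le\Gamma\,\cD(f)\|Lw\|^2$.

\noindent Then $P_t$ and $P_t^*$ have norm at most $2e^{-\nu t}$ on mean-zero functions, where $1/\nu=2\Gamma+6/\zeta$.
\end{lemma}

\begin{proof}
Conditions (a) and (c) each say that $\cG+\mathcal B$ is dissipative for a bounded self-adjoint operator $\mathcal B$, of rank at most one in case (c). Such an operator generates a contraction semigroup, and so does its adjoint. Hence (a) and (c) also hold for $f\in\dom\cG^*$, with $\cD(f)=-\langle f,\cG^*f\rangle$.

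A smooth weighted Laplacian on a complete manifold is essentially self-adjoint on $C_c^\infty$ \cite[\S3.2]{bgl}. If $g$ is orthogonal to $L(C_c^\infty)$, there are therefore $w_k\to g$ with $Lw_k\to0$. By (A3) and \eqref{H2}, $g$ is constant. Thus $L(C_c^\infty)$ is dense among the mean-zero functions of $x$. By \eqref{H2}, the rule $T(-Lw)=Dw$ extends to an operator on these functions with
\[
\|T\|\le\lambda^{-1/2},\quad\Pi T=0,\quad\langle Tg,Dw\rangle=\langle g,w\rangle .
\]

Let $f=P_t^*f_0$, where $f_0\in\dom\cG^*$ has mean zero. Put $g=\Pi f$ and $h=f-g$. If $g'=-Lw$, then (b) and (c) give
\[
\langle\cG^*f,Tg'\rangle\le-\langle f,g'\rangle+\sqrt{\Gamma\cD(f)}\,\|g'\|.
\]
By density, this holds for $g'=g$. Also,
\[
\langle T\dot g,Dw\rangle=\langle\cG^*f,w\rangle=\langle h,Dw\rangle .
\]
So $T\dot g$ is the orthogonal projection of $h$ onto the closure of $D(C_c^\infty)$, and $\langle f,T\dot g\rangle\le\|h\|^2$. Using (a),
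\begin{align*}
\tfrac{d}{dt}\langle f,Tg\rangle
&\le-\|g\|^2+\sqrt{\Gamma\cD(f)}\,\|g\|+\|h\|^2\\
&\le-\tfrac12\|f\|^2+\tfrac12(\Gamma+3/\zeta)\cD(f).
\end{align*}
Set $\epsilon=2/(\Gamma+3/\zeta)$ and $\cE=\frac12\|f\|^2+\epsilon\langle f,Tg\rangle$. Then $\dot\cE\le-\frac\epsilon2\|f\|^2$.

Since $\Gamma\ge\zeta/\lambda$, we have $\epsilon\le\sqrt{\lambda/3}$. Together with $|\langle f,Tg\rangle|\le\lambda^{-1/2}\|h\|\|g\|$, this gives $\frac15\|f\|^2\le\cE\le\frac45\|f\|^2$. Hence $\|f\|^2\le4e^{-5\epsilon t/8}\|f_0\|^2$. The claim follows by density and duality, because $\nu=\epsilon/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{pf:main}

\emph{Existence.} Choose smooth compactly supported cutoffs $0\le\varphi_k\le1$ that equal one on open sets increasing to $\X\times\bbR^n$. Let $\mathcal J$ be the symplectic matrix. In the generator of \eqref{flow}, replace the Hamiltonian field $\mathcal J\nabla H$ by $-e^H\mathcal J\nabla(\varphi_ke^{-H})$. Replace the friction and noise by $\zeta e^H\dv_y(\varphi_k^2e^{-H}G\nabla_y\,\cdot\,)$. The new diffusion has smooth compactly supported coefficients, so its semigroup $P^k_t$ preserves $C_c^\infty$. Integration by parts shows that it preserves $\mu$ and that, for $f\in C_c^\infty$,
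\begin{equation}\label{enk}
\|P_t^kf\|^2+2\zeta\int_0^t\|\varphi_kG^{1/2}\nabla_yP_s^kf\|^2ds=\|f\|^2 .
\end{equation}

Start \eqref{flow} from $\mu$ and let $t_\infty$ be its lifetime. It agrees with the $k$th diffusion until it leaves the $k$th open set. Hence $\bbE\int_0^{t\wedge t_\infty}|v|_x^2ds\le nt$. On this interval $X$ has finite length, so by completeness it stays in a compact set. Moreover,
\[
dH=\zeta(n-|v|_x^2)dt+\sqrt{2\zeta}\,v^\top G^{1/2}dB,
\]
so $H$, and therefore $Y$, stays bounded. Thus $t_\infty=\infty$ almost surely. It follows that $P^k_tf\to P_tf$ in $L^2(\mu)$, and that $P_t$ is a strongly continuous Markov semigroup preserving $\mu$.

\emph{Dissipation.} Pass to the limit in \eqref{enk} by weak lower semicontinuity, and apply the Gaussian Poincar\'e inequality in $y$. This gives
\[
\|P_tf\|^2+2\zeta\int_0^t\|(I-\Pi)P_sf\|^2ds\le\|f\|^2.
\]
This extends to all $f\in L^2(\mu)$, and differentiating at $t=0$ gives (a). For the refreshed flow, apply the existence argument with $\zeta=0$ and add the bounded operator $\zeta(\Pi-I)$ to the generator. Then (a) is immediate.

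\emph{The cross term.} We have $Dw=y^\top b$. By \eqref{jac}, for both flows, $\cG w=Dw$ and
\[
\cG Dw=v^\top Qv-b^\top\nabla U-\zeta Dw.
\]
These functions lie in $L^2(\mu)$, and the noise coefficient $b^\top G^{1/2}$ is bounded. It\^o's formula therefore gives (b). Since $b^\top\nabla\log\det G=\tr(G^{-1}G'[b])$, we have
\begin{equation}\label{trace}
\tr(G^{-1}Q)-b^\top\nabla U=Lw.
\end{equation}
Consequently $\cG Dw-Lw$ equals
\[
\psi_1=v^\top Qv-\tr(G^{-1}Q)-\zeta Dw .
\]
Given $x$, we have $v\sim\mathcal N(0,G^{-1})$. So $\Pi\psi_1=0$, and Lemma~\ref{bochner} gives
\begin{equation}\label{psi1}
\begin{aligned}
\|\psi_1\|^2&=2\bigl\||Q|_F\bigr\|^2+\zeta^2\bigl\||b|_x\bigr\|^2\\
&\le\zeta\,\Gamma_1\|Lw\|^2,\qquad\Gamma_1=2\theta^2/\zeta+\zeta/\lambda .
\end{aligned}
\end{equation}
Together with (a), this proves (c) with $\Gamma=\Gamma_1$. Finally, $\rho_t/\rho_\infty=\Pi P_t^*(\rho_0/\rho_\infty)$. Lemma~\ref{lyap} and $\theta\ge1$ give \eqref{rate}.

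\subsection{Proof of Theorem~\ref{lower}}\label{pf:lower}

The stationary flow is admissible because $v\,|\,x\sim\mathcal N(0,G^{-1})$. Lemma~\ref{lyap} gives $\tau\le\nu^{-1}\log4\le13\theta/\sqrt\lambda$, which is the first claim.

Now take any admissible process, and a time $t$ at which the covariance bound holds. Then
\[
\Var_{\rho_\infty}(g)\le\bbE\,|g(X_t)-g(X_0)|^2 .
\]
For smooth bounded $g$, the increment equals $\int_0^t\nabla g^\top\dot X_s\,ds$. Conditioning on $X_s$ gives
\begin{align}
\Var_{\rho_\infty}(g)&\le t^2\int|\nabla g|_*^2\,d\rho_\infty,\label{l2}\\
\Var_{\rho_\infty}(g)&\le t\int|\nabla g|_*\,d\rho_\infty\quad\text{if }0\le g\le1.\label{l1}
\end{align}
Applied to the stationary flow, \eqref{l1} is the stated isoperimetric inequality.

On $\bbR^n$, let $\partial_i\phi=M^{-2}\arctan x_i$ and $V=\lambda\phi+\text{const}$. Then $G_{ii}^{-1/2}=M\sqrt{1+x_i^2}$ is $M$-Lipschitz and the metric is complete. By Lemma~\ref{closure} and the Brascamp--Lieb inequality, Assumption~\ref{ass} holds with $K=0$.

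For $g=\partial_1\phi$, integration by parts gives $\lambda\Var_{\rho_\infty}(g)=\int G_{11}d\rho_\infty=\int|\nabla g|_*^2d\rho_\infty$. So \eqref{l2} gives $t\ge\lambda^{-1/2}$.

Next, $|\partial_1V|\le2\lambda/M^2$, so the density of $x_1$ at zero is at most $\lambda/M^2$. Let $g$ tend to the indicator of $\{x_1>0\}$ through smooth monotone functions of $x_1$. Then \eqref{l1} gives $\frac14\le t\lambda/M$. Hence $\tau_*\le5t$.

\subsection{Proof of Theorem~\ref{alg}}\label{pf:alg}

\emph{Step 1: moments.} Put $a=G^{-1}\nabla V$ and $u=(|a|_x^2+\beta)^{1/2}$. By (A2) and $0\preceq\nabla^2V\preceq\beta G$, we have $|\nabla u|_*\le\beta+Mu$. Applying \eqref{jac} to $V$ gives $\dv a\le n\beta+2M\sqrt n\,u$. Since $LV=\dv a-|a|_x^2$,
\[
u^2\le-LV+(n+1)\beta+2M\sqrt n\,u.
\]
Let $k\ge2$, and take a cutoff $0\le\varphi\le1$ in $C_c^\infty(\X)$ with $|\nabla\varphi|_*\le\delta$. Multiply by $\varphi^ku^{k-2}$, integrate by parts, and use H\"older's inequality. For $m_k=\|\varphi u\|_{L^k}$ this gives
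\[
m_k^2\le(n+k)\beta+\bigl((2\sqrt n+k)M+k\delta\bigr)m_k .
\]
By completeness we may let $\varphi\to1$ and $\delta\to0$. Also $|\frac12\nabla\log\det G|_*\le M\sqrt n$. Hence
\begin{equation}\label{mom}
\bigl\||\nabla U|_*\bigr\|_{L^k}\le3kR_0,\quad
\|v^\top\nabla U\|_{L^k}\le3k^{3/2}R_0 .
\end{equation}
The second bound holds because $v^\top\nabla U$ is Gaussian given $x$.

\emph{Step 2: invariance.} In Steps 2 and 3, omit the refreshments. Put $\eta'=\eta-2\omega R/\varrho$. The map $(y,\eta)\mapsto(y',\eta')$ is an orthogonal reflection for the norm $|y|_*^2+\eta^2$, and it changes the sign of $\omega$. The total jump rate $\Upsilon=\varrho\,\bbE_\eta\omega_+$ satisfies
\[
\Upsilon(x,y)-\Upsilon(x,-y)=v^\top\nabla U,
\]
which is the derivative of $H$ along geodesics.

Fix finitely many jump times in $[0,t]$. Starting from $\mu$, a path with marks $\eta_j$ has density proportional to
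\[
e^{-H(x_0,y_0)-\int_0^t\Upsilon(x_s,y_s)ds}\prod_j\varrho_j\,(\omega_j)_+\,\gamma(\eta_j).
\]
By the two facts above, the reversed path $(x_{t-s},-y_{t-s})$ with marks $-\eta_j'$ has the same density. Geodesic flows and reflections preserve Lebesgue measure. Summing over the number of jumps and integrating over their times, we find that the law at time $t$, on the event of no explosion, is at most $\mu$.

The expected number of jumps is then at most $t\int\Upsilon d\mu$, which is finite by \eqref{mom}. So there is no explosion, and $\mu$ is invariant. Let $\cG_0$ be the generator in $L^2(\mu)$. The full jump flow has generator $\cG=\cG_0+\zeta(\Pi-I)$, so (a) holds.

\emph{Step 3: dissipation of the impulses.} The functions $f=(I-\cG_0)^{-1}f_1$ with $f_1$ bounded form a core for $\cG_0$ and $\cG$. Such an $f$ is bounded, and conditioning on the first jump shows that it is continuous along the geodesic flow. In stationarity, the martingale
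\[
f(X_t,Y_t)-f(X_0,Y_0)-\int_0^t\cG_0f\,ds
\]
has second moment $-2t\langle f,\cG_0f\rangle$. This is at least the expected sum of its squared jumps. Write $\Delta f=f(x,y)-f(x,y')$. Using the reflection symmetry,
\begin{equation}\label{D0}
-\langle f,\cG_0f\rangle\ge\cD_0(f):=\tfrac14\,\bbE_{\mu\otimes\gamma}\bigl[\varrho\,|\omega|(\Delta f)^2\bigr].
\end{equation}

\emph{Step 4: the rate.} Dynkin's formula gives (b), and together with \eqref{trace} it gives
\[
\cG Dw-Lw=\psi_1+\psi_2,\quad
\psi_2=(1-2\bbE_\eta\omega_+^2)\,b^\top\nabla U .
\]
Where $\nabla U=0$, $\psi_2$ vanishes. Elsewhere put $\xi=v^\top\nabla U/|\nabla U|_*$, $s=|\nabla U|_*/\varrho$ and $c=R/\varrho$, so that $s\le c$. Given $x$, the variables $\omega=s\xi+c\eta$ and $\omega^\perp=c\xi-s\eta$ are independent standard normals, and the reflection fixes $\omega^\perp$. We have $2\omega_+^2=\omega|\omega|+\omega^2$ and
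\[
\bbE_\eta[\omega^2-1]=s^2(\xi^2-1)=\tfrac sc\,\bbE_\eta[\omega\omega^\perp].
\]
Hence $2\bbE_\eta\omega_+^2-1=\bbE_\eta[\omega Z]$ with $Z=|\omega|+\frac sc\omega^\perp$. The product $\omega Z$ is odd under the reflection, so
\[
\langle f,\psi_2\rangle=-\tfrac12\,\bbE_{\mu\otimes\gamma}\bigl[\Delta f\;\omega Z\;b^\top\nabla U\bigr].
\]
Moreover, $\bbE[|\omega|Z^2\,|\,x]\le\bbE|\omega|^3+\bbE|\omega|<3$ and $\varrho\ge R_0$. By \eqref{trace} and \eqref{H2}, $\|b^\top\nabla U\|\le2\sqrt n\,\theta\|Lw\|$. The Cauchy--Schwarz inequality now gives
\[
\langle f,\psi_2\rangle^2\le\Gamma_2\,\cD_0(f)\|Lw\|^2,\qquad\Gamma_2=12n\theta^2/R_0 .
\]
By \eqref{D0}, $\cD(f)\ge\zeta\|f-\Pi f\|^2+\cD_0(f)$. With \eqref{psi1}, this proves (c) with $\Gamma=\Gamma_1+\Gamma_2$, first on the core and then on $\dom\cG$. Lemma~\ref{lyap} gives $\chi^2(\rho_t)\le\varepsilon^2$ at
\begin{equation}\label{time}
t=\bigl(9\theta/\sqrt\lambda+24n\theta^2/R_0\bigr)\log(2W/\varepsilon).
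\end{equation}

\emph{Step 5: exact simulation.} Evaluate and store $\nabla V$ at the start, and again whenever the path has travelled a further length $\ell=1/(M+\sqrt\beta)$. Let $\bar x$ be the latest such point and $\hat g=\nabla V(\bar x)+\frac12\nabla\log\det G(x)$. By (A2), the norm of a fixed vector changes by a factor of at most $e^{M\ell}\le e$ along a curve of length $\ell$. Integrating $\nabla^2V$ along the path gives
\[
|\nabla U-\hat g|_*\le e\beta\ell\le3\sqrt\beta .
\]
Therefore $\varrho\,\omega_+$ is at most
\[
|v^\top\hat g|+3\sqrt\beta\,|v|_x+\bigl(R_0+|\hat g|_*+3\sqrt\beta\bigr)|\eta|,
\]
which needs no new gradient. Propose impulses with this intensity. At each proposal, evaluate $\nabla V$ once and accept with probability equal to the ratio of the two intensities. This thinning produces the jump flow exactly.

The expected number of evaluations is at most $1+\int_0^t\bbE\,I(X_s,Y_s)ds$, where
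\[
I=|v^\top\nabla U|+|\nabla U|_*+R_0+6\sqrt\beta+(M+7\sqrt\beta)|v|_x .
\]
By \eqref{mom} and $\||v|_x\|_{L^k}\le\sqrt{nk}$, we have $\|I\|_{L^k}=\cO(k^{3/2}R_0)$. The density of $(X_s,Y_s)$ with respect to $\mu$ has $L^1$ norm one and $L^2$ norm at most $W$. H\"older's inequality and interpolation give $\bbE I\le W^{2/k}\|I\|_{L^k}$. Take $k=2\log W$ and multiply by \eqref{time}. Since $\theta\sqrt n\,M/\sqrt\lambda\le n\theta^2$, the stated bound follows. If $\lambda=\alpha\ge M^2$, then $\theta\le2$.

\subsection{Proof of Theorem~\ref{con}}\label{pf:con}

The set $\X_J$ contains the configuration with all particles at the mean of $\rho^*$. On $\X_J$, the equilibrium density $\bar\rho$ is proportional to $\prod_j\rho^*(x^j)$. It is integrable there because log-concave densities decay exponentially. By Lemma~\ref{closure} and the Brascamp--Lieb inequality, Theorem~\ref{main} applies with $\lambda=\alpha$. The KL divergence of the particle system from $\bar\rho$ is thus at most
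\[
d_t=\log\bigl(1+4\chi_0^2e^{-2\sqrt\alpha\,t/(9\theta)}\bigr).
\]

Let $\Sigma=\sum_{j\le J/2}(Ax^j-C)$. Under independent draws from $\rho^*$, it has a centered log-concave density $q$ on $\bbR^m$. Under $\bar\rho$, the first $J/2$ particles have density $q(-\Sigma)/(q*q)(0)$ with respect to $(\rho^*)^{\otimes J/2}$. Writing $\mathsf h$ for differential entropy,
\begin{align*}
-\log(q*q)(0)&\le\mathsf h(q*q)\le\mathsf h(q)+m\log2\\
&\le m\log(2e)-\log\sup q .
\end{align*}
The first step is Jensen's inequality. The second and third are the bounds for log-concave densities in \cite{cz} and \cite{bm}. The density ratio is therefore at most $(2e)^m$.

By data processing, the first $J/2$ particles at time $t$ have KL divergence at most $d_t+m\log(2e)$ from $(\rho^*)^{\otimes J/2}$. The flow preserves exchangeability, so superadditivity gives
\[
D_{KL}(\rho_t^1\,|\,\rho^*)\le\tfrac2J\bigl(d_t+m\log(2e)\bigr).
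\]
In particular, $\rho^1_t$ has a finite mean. Exchangeability and the definition of $\X_J$ then show that it is feasible. Finally, $F(\rho)-F(\rho^*)=D_{KL}(\rho\,|\,\rho^*)$ for every feasible $\rho$, and $2\log(2e)<4$.

\end{document}
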